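\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Multi-Task Feature Learning and Safe Screening\\ with Multiple Data Matrices:\\ The Optimal Tradeoff between Passes and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task feature learning (MTFL) fits many regression tasks under a penalty that makes them share features. If the tasks have a common data matrix, one pass over them gives a small exact summary of the problem. If each task has its own data matrix, solvers and safe screening rules return to the data many times. We determine how many times are needed. With $d$ features and $p$ passes over the tasks, the memory required for relative accuracy $\eps\geq2^{-d/8}$ is $\eps^{-2/p}$, up to factors polynomial in $d$ and the word length. This holds for every $p$, and for both the $\ell_{2,1}$ penalty and the trace norm. The memory required to screen at resolution $r$ is $r^{-4/p}$, and one more pass makes the screening safe with certainty. The upper bounds come from a method based on \textbf{s}ampled \textbf{T}aylor \textbf{r}emainders (STR), which makes no assumption on the conditioning or the similarity of the data matrices. With polynomial memory it reaches accuracy $1/\poly(d)$ in one pass and accuracy $\eps$ in $O(\log(1/\eps))$ passes, where interior point methods take $O(\sqrt d\log(d/\eps))$. When the tasks far outnumber the features, it solves the $\ell_{2,1}$ model to high accuracy in nearly the time needed to fit a separate ridge regression to each task. The lower bounds are unconditional and hold with one sample per task. They also show that exact screening takes exponentially more memory with multiple data matrices than with one.
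\end{abstract}

\section{Introduction}

Multi-task feature learning (MTFL) couples $T$ regression tasks on $d$ features through a convex penalty. The $\ell_{2,1}$ penalty makes the tasks select common features, and the trace norm makes them use a common subspace \citep{Argyriou2007,Argyriou2008}. When a task stands for a user, a device or a store, each task brings its own data matrix, and there may be far too many tasks to hold in memory \citep{Smith2017,He2019}. The cost of a method is then governed by the number of \emph{passes} it makes over the tasks.

Safe screening saves time and memory by removing features whose optimal coefficients are provably zero \citep{Ghaoui2012,Wang-JMLR,Ndiaye2017}. \citet{WangYe2015} identified \emph{multiple data matrices} as an obstacle to screening, and developed the DPC rule for the $\ell_{2,1}$ model. Each application of DPC takes a pass, and its sequential version needs the solution at a nearby parameter value. The known guarantees for computing such a solution involve many passes. Accelerated gradient methods need a number proportional to $\eps^{-1/2}$, with a factor that depends on the data \citep{Liu2009}. Reweighted least squares needs about $d^{1/3}\poly(1/\eps)$ linear solves \citep{Chin2013}. At high accuracy, the best bound we know for arbitrary data is the $O(\sqrt d\log(d/\eps))$ steps of an interior point method \citep{NN1994}. Sparsifiers for sums of norms \citep{JLLS2023,Ovsiankin2026} and solvers for tall linear programs \citep{BLSS2020} need many more terms or constraints than variables. They do not apply directly, because every new task adds both primal and dual variables.

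These results leave two questions open. How often must the tasks be read in order to solve or screen MTFL? And are multiple data matrices really harder than one, given that the same screening formulas often cover both cases \citep{Ndiaye2017}? We answer both. For $d\geq8\log_2(1/\eps)$, the memory needed to reach relative accuracy $\eps$ in $p$ passes is
\[
\eps^{-2/p},
\]
up to factors polynomial in $d$ and the word length (Theorems \ref{thm:upper} and \ref{thm:lower}). For screening at resolution $r$, the answer is $r^{-4/p}$ (Theorems \ref{thm:screen} and \ref{thm:lower}). The algorithm also gives a high-accuracy solver whose running time, for $T\geq\poly(d)$, is nearly that of fitting the tasks separately (Corollary \ref{cor:time}). Exact screening with multiple data matrices needs memory exponential in $d/p$ (Corollary \ref{cor:exact}), whereas one pass and $O(d^2)$ numbers suffice with a single data matrix. We know of no earlier tight bounds of this kind for a multi-task model. Tradeoffs with an exponent of order $1/p$ in the \emph{number of items} are known for selection \citep{Munro1980} and for linear programming in fixed dimension \citep{Assadi2019}.

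Our method works with the matrix that describes the shared features. In each pass it sums the gradients of the tasks exactly, and it stores a sample of tasks to estimate the rest of the objective by \textbf{s}ampled \textbf{T}aylor \textbf{r}emainders (STR). Combining an exact gradient with a sampled model is an established idea \citep{Johnson2013,Shamir2014,Pilanci2017}. The closest instance is iterative refinement with sparsification for generalized linear models \citep{Adil2019,JLLS2024}, where each term is a function of one linear form. Here a term is the optimal value of a whole regression, and its remainder can greatly exceed its quadratic approximation. The key step is an inequality that charges every large remainder to the remainder in the \emph{reverse} direction. Along the central path, the reverse remainders have a small sum. As a result, $M$ stored tasks reduce the error by a factor of $\sqrt M/\poly(d)$ per pass. For the lower bound, we build an MTFL instance whose active features follow a chain of pointers through tables of size $M$, and whose scale drops by about $\sqrt M$ at each pointer.

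Section \ref{sec:basics} sets up the models and the computational problem, and Section \ref{sec:dual} expresses the remainders through the dual variables. Section \ref{sec:STR} develops STR and its screening rule. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes. The appendices contain all remaining proofs.

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\langle A,A'\rangle=\tr(A^\top A')$. For a vector $\mathbf u$, let $\|\mathbf u\|_K^2=\mathbf u^\top K\mathbf u$. For a symmetric matrix $\Delta$ and $\Omega\succ0$, let $\|\Delta\|_\Omega=\|\Omega^{-1/2}\Delta\Omega^{-1/2}\|_F$. A matrix $W$ has columns $\w_t$ and rows $\w^\ell$, and $\x_\ell^{(t)}$ is column $\ell$ of $X_t$. The \emph{remainder} of a function $f$ at $\Omega'$ about $\Omega$ is $f(\Omega')-f(\Omega)-\langle\nabla f(\Omega),\Omega'-\Omega\rangle$. For quadratic forms $H\succ0$ and $Q\succeq0$, the number $\tr(H^{-1}Q)$ does not depend on the basis, and $Q\preceq\tr(H^{-1}Q)H$.

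\section{Basics}\label{sec:basics}

This section recalls the two MTFL models and specifies what an algorithm must compute.

Task $t$ has a data matrix $X_t\in\R^{N_t\times d}$ and a response $\y_t\in\R^{N_t}$. Let $N=\sum_tN_t$, and let $\y\in\R^N$ stack the responses. The model of \citet{WangYe2015} is
\begin{align}\label{prob:MTFL}
\min_{W\in\R^{d\times T}}\ \sum\nolimits_{t=1}^T\tfrac12\|\y_t-X_t\w_t\|^2+\lambda\sum\nolimits_{\ell=1}^d\|\w^\ell\|.
\end{align}
Its trace norm counterpart is
\begin{align}\label{prob:trace}
\min_{W\in\R^{d\times T}}\ \sum\nolimits_{t=1}^T\tfrac12\|\y_t-X_t\w_t\|^2+\lambda\tr\big((WW^\top)^{1/2}\big).
\end{align}
In either model, $P(W)$ is the objective and $P^*$ is its minimum. Dividing $\y$ and $W$ by $\lambda$ changes neither relative errors nor zero patterns. We therefore take $\lambda=1$, and we exclude the trivial case $\y=0$.

Let $\V$ be the space of diagonal $d\times d$ matrices for (\ref{prob:MTFL}), and of symmetric $d\times d$ matrices for (\ref{prob:trace}). Let $m=\dim\V$. All matrices denoted by $\Omega$ or $\Delta$ belong to $\V$. For $\Omega\succeq0$, define
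\begin{gather*}
K_t(\Omega)=I+X_t\Omega X_t^\top,\qquad\theta_t(\Omega)=K_t(\Omega)^{-1}\y_t,\qquad\w_t(\Omega)=\Omega X_t^\top\theta_t(\Omega),\\
f_t(\Omega)=\langle\y_t,\theta_t(\Omega)\rangle,\qquad F=\sum\nolimits_tf_t,\qquad\Phi(\Omega)=F(\Omega)+\tr\Omega.
\end{gather*}
For $\Omega\succ0$, the ridge regression $\min_\w\|\y_t-X_t\w\|^2+\w^\top\Omega^{-1}\w$ has solution $\w_t(\Omega)$, residual $\theta_t(\Omega)$ and value $f_t(\Omega)$. Twice the penalty equals $\inf_{\Omega\succ0}\{\tr(W^\top\Omega^{-1}W)+\tr\Omega\}$. This gives the variational form of \citet{Argyriou2007,Argyriou2008}:
\begin{align}\label{eqn:variational}
2P(W(\Omega))\leq\Phi(\Omega),\qquad\Phi^*:=\min_{\Omega\succeq0}\Phi(\Omega)=2P^*.
\end{align}
We call $\Omega$ \emph{$\eps$-optimal} if $\Phi(\Omega)\leq(1+\eps)\Phi^*$. Given such an $\Omega$, each task obtains its column of a matrix $W$ with $P(W)\leq(1+\eps)P^*$ by one ridge regression. Conversely, any such $W$ gives an $\eps$-optimal $\Omega$, namely $\diag(\|\w^1\|,\ldots,\|\w^d\|)$ or $(WW^\top)^{1/2}$. Since $W$ has $dT$ entries, we ask an algorithm to output $\Omega$.

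We assume that $\lambda$ and the entries of the original data are integer multiples of $2^{-B}$ of magnitude at most $2^B$. The \emph{word length} is $L=B+\log_2(Nd/\eps)$. A \emph{$p$-pass algorithm} knows $d$, $N$, $B$ and $\lambda$, may use randomness, and reads the tasks $p$ times in a fixed, arbitrary order. It computes its answer from the final contents of its memory. We measure memory in bits and charge every algorithm at least one bit.

\begin{remark}\label{remark:single}
Let $G_t=X_t^\top X_t$ and $\mathbf b_t=X_t^\top\y_t$. Then $f_t(\Omega)=\|\y_t\|^2-\mathbf b_t^\top\Omega(I+G_t\Omega)^{-1}\mathbf b_t$, so one task can be stored in $O(d^2L)$ bits. If all tasks share one data matrix, then $G_1$, $\sum_t\mathbf b_t\mathbf b_t^\top$ and $\|\y\|^2$ determine $\Phi$. In that case one pass and $O(d^2L)$ bits give an exact summary of the problem.
\end{remark}

\section{The Dual Problem}\label{sec:dual}

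In this section, we use the dual variables to measure both the strength of a screening rule and the remainders of the functions $f_t$.

For $\theta=(\theta_1,\ldots,\theta_T)$, let $g_\ell(\theta)=\sum_t\langle\x_\ell^{(t)},\theta_t\rangle^2$. \citet[Sections 3 and 4.1]{WangYe2015} show that every solution of (\ref{prob:MTFL}) has the same residual $\theta^*$, namely the projection of $\y$ onto $\mathcal F=\{\theta:g_\ell(\theta)\leq1\text{ for all }\ell\}$, and that
\begin{align}\tag{\bf R}\label{rule}
g_\ell(\theta^*)<1\ \Rightarrow\ \text{feature $\ell$ is \emph{inactive}, i.e., $\w^\ell=0$ in every solution}.
\end{align}
Let $\rho_\ell=\max_t\|\x_\ell^{(t)}\|$. The seminorm $\sqrt{g_\ell}$ is $\rho_\ell$-Lipschitz, and $\|\theta^*\|\leq\sqrt{\Phi^*}$. We say that a set of discarded features is a \emph{screening of resolution $r$} if it contains only inactive features, and it contains every $\ell$ with
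\begin{align}\label{eqn:resolution}
1-g_\ell(\theta^*)>r\rho_\ell\sqrt{\Phi^*}.
\end{align}
For example, DPC discards $\ell$ when $g_\ell<1$ on a ball known to contain $\theta^*$. It has resolution $r$ if the radius is at most $r\sqrt{\Phi^*}/4$. The definition also covers rules that use no ball.

Differentiation gives $\langle\nabla f_t(\Omega),\Delta\rangle=-\theta_t^\top X_t\Delta X_t^\top\theta_t$, where $\theta_t=\theta_t(\Omega)$. In particular, for $\Omega=\diag(\eta)$,
\begin{align}\label{eqn:gradient}
\partial\Phi/\partial\eta_\ell=1-g_\ell(\theta(\Omega)).
\end{align}
Let $D_t(\Omega',\Omega)$ be the remainder of $f_t$ at $\Omega'$ about $\Omega$. Then $D=\sum_tD_t$ is the remainder of $\Phi$. Define the quadratic form
\[
Q_{t,\Omega}(\Delta)=\|X_t\Delta X_t^\top\theta_t(\Omega)\|^2_{K_t(\Omega)^{-1}}.
\]

\begin{lemma}\label{lemma:remainder}
Let $\Omega,\Omega'\succeq0$, $\Delta=\Omega'-\Omega$ and $s\geq1$.
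\begin{enumerate}
\item $D_t(\Omega',\Omega)=\|\theta_t(\Omega')-\theta_t(\Omega)\|^2_{K_t(\Omega')}$. In particular, $f_t$ is convex.
\item If $\Omega\preceq s\Omega'$, then $D_t(\Omega',\Omega)\leq sQ_{t,\Omega}(\Delta)$. If $\Omega'\preceq s\Omega$, then $Q_{t,\Omega}(\Delta)\leq sD_t(\Omega',\Omega)$.
\item $D_t(\Omega',\Omega)^2\leq Q_{t,\Omega}(\Delta)\,D_t(\Omega,\Omega')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $t$, and use primes for values at $\Omega'$. Let $\mathbf u=\theta-\theta'$ and $\mathbf v=K'\mathbf u$. Since $K'\theta'=\y=K\theta$, we have $\mathbf v=(K'-K)\theta$ and
\[
\mathbf u^\top K'\mathbf u=\theta^\top K'\theta-2f+f'=f'-f+\theta^\top(K'-K)\theta.
\]
This is part 1. Hence $D_t(\Omega',\Omega)=\mathbf v^\top K'^{-1}\mathbf v$, while $Q_{t,\Omega}(\Delta)=\mathbf v^\top K^{-1}\mathbf v$. Part 2 follows because $\Omega\preceq s\Omega'$ implies $K\preceq sK'$, and likewise with the roles exchanged. Part 3 is the inequality $\langle\mathbf v,\mathbf u\rangle^2\leq\|\mathbf v\|_{K^{-1}}^2\|\mathbf u\|_K^2$.
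\end{proof}

\begin{remark}
Part 2 shows that $Q_{t,\Omega}$ is half the Hessian of $f_t$. It is a form of the compatibility of fractional-quadratic functions with the semidefinite cone \textup{\citep{NN1994}}. Part 3 has no factor $s$, and it is responsible for the optimal exponent.
\end{remark}

\section{The STR Method}\label{sec:STR}

Section \ref{sub:guidelines} describes one pass of STR. Section \ref{sub:estimation} bounds how far the iterate must move, and Section \ref{sub:sampled} shows that a small sample of tasks determines the move. Section \ref{sub:STR} gives the algorithm and the screening rule.

\subsection{Guidelines for Developing STR}\label{sub:guidelines}

For $\mu>0$, let $\Phi_\mu(\Omega)=\Phi(\Omega)-\mu\log\det\Omega$. This function is strictly convex and has a unique minimizer $C_\mu\succ0$. We call $\Omega\succ0$ \emph{$\mu$-central} if $\Phi_\mu(\Omega)-\Phi_\mu(C_\mu)\leq\mu$, and \emph{strongly $\mu$-central} if the difference is at most $\mu/1000$.

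A pass starts from a $\mu$-central $\Omega$ and aims at a $\mu'$-central point, where $\mu'=\mu/R$ and $R\geq1$ may be very large. It computes $\nabla\Phi(\Omega)$ and keeps each task $t$ independently with probability $\pi_t>0$. Let $\xi_t=1/\pi_t$ if $t$ is kept, and $\xi_t=0$ otherwise. After the pass, we minimize the convex function
\begin{align}\label{eqn:surrogate}
\widetilde\Phi(\Omega')=\langle\nabla\Phi(\Omega),\Omega'\rangle+\sum\nolimits_t\xi_tD_t(\Omega',\Omega)-\mu'\log\det\Omega'.
\end{align}
Up to an additive constant, $\widetilde\Phi=\Phi_{\mu'}+\sum_t(\xi_t-1)D_t(\cdot,\Omega)$.

Informally, the difficulty is as follows. The probabilities can use only information at $\Omega$, such as the forms $Q_{t,\Omega}$. Some eigenvalues of $\Omega$ shrink by a factor of about $R$, so a remainder can be $R$ times its quadratic estimate. A variance bound based on this ratio asks for about $R^3$ tasks. Part 3 of Lemma \ref{lemma:remainder} will show that $R^2$ suffice.

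\subsection{Estimation of the Central Points}\label{sub:estimation}

\subsubsection{A closed form starting point}

For large $\mu$, a multiple of the identity is central.

\begin{lemma}\label{lemma:start}
If $F(\mu I)\leq\mu$, then $\mu I$ is $\mu$-central and $\Phi^*\leq(d+1)\mu$. If $\mu>\Phi^*$, then $F(\mu I)\leq\Phi^*$. Moreover, $|\log\Phi^*|=O(L)$.
\end{lemma}

\subsubsection{The general case}

For $\Omega\succ0$, define a positive definite form and a Euclidean norm on $\V$ by
\[
H_{\mu,\Omega}(\Delta)=\sum\nolimits_tQ_{t,\Omega}(\Delta)+\mu\|\Delta\|_\Omega^2,\qquad|\Delta|_{\mu,\Omega}=\sqrt{H_{\mu,\Omega}(\Delta)/\mu}.
\]
The next two lemmas adapt standard interior point estimates \citep{NN1994}. The first is local, and the second compares central points that may be far apart.

\begin{lemma}\label{lemma:local}
Let $\Omega\succ0$ and $|\Delta|:=|\Delta|_{\mu,\Omega}\leq1/2$. Consider remainders at $\Omega+\Delta$ about $\Omega$.
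\begin{enumerate}
\item We have $\frac12\Omega\preceq\Omega+\Delta\preceq\frac32\Omega$. The remainder of $f_t$ lies between $\frac23Q_{t,\Omega}(\Delta)$ and $2Q_{t,\Omega}(\Delta)$. That of $-\log\det$ lies between $\frac13\|\Delta\|_\Omega^2$ and $\|\Delta\|_\Omega^2$.
\item The remainder of $\Phi_\mu$ lies between $\frac13\mu|\Delta|^2$ and $2\mu|\Delta|^2$.
\item Let $\nu$ be the norm of $\nabla\Phi_\mu(\Omega)/\mu$ dual to $|\cdot|_{\mu,\Omega}$. If $\Omega$ is strongly $\mu$-central, then $\nu\leq0.09$. If $\nu<1/6$, then $\Omega$ is $\mu$-central.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:global}
Let $\Omega$ be $\mu$-central, $R\geq1$ and $\mu'=\mu/R$.
\begin{enumerate}
\item $\frac17C_\mu\preceq\Omega\preceq4C_\mu$ and $\Phi(\Omega)\leq\Phi^*+5d\mu$.
\item $\Omega\preceq6dR\,C_{\mu'}$ and $D(\Omega,C_{\mu'})\leq6d\mu$.
\item Every $\mu'$-central $\Omega'$ satisfies $\Omega'\preceq42d\,\Omega$ and $H_{\mu,\Omega}(\Omega'-\Omega)\leq6000d^2\mu$.
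\item For model \textup{(\ref{prob:MTFL})}, $\|\theta(C_\mu)-\theta^*\|^2\leq d\mu$.
\end{enumerate}
\end{lemma}

The bounds on $D$ in part 2 and on $H$ in part 3 depend neither on $R$ nor on the data.

\subsection{Solving the Sampled Problem}\label{sub:sampled}

We now show that minimizing (\ref{eqn:surrogate}) restores centrality, however large $R$ is.

\begin{theorem}\label{thm:step}
Let $\Omega$ be $\mu$-central, $R\geq1$, $\mu'=\mu/R$, $0<\delta<1$, and $M\geq2\cdot10^{12}\,md^3R^2/\delta$. Suppose that
\[
Q_{t,\Omega}\preceq\tau_tH_{\mu,\Omega}\quad\text{and}\quad\pi_t\geq\min\{1,M\tau_t\},\qquad t=1,\ldots,T.
\]
With probability at least $1-\delta$, every $\Omega'\succ0$ with $\widetilde\Phi(\Omega')\leq\widetilde\Phi(C_{\mu'})+10^{-5}\mu'$ is strongly $\mu'$-central. On the same event, this remains true if we add to $\widetilde\Phi$ any linear function bounded by $10^{-3}\mu'|\cdot|_{\mu',C_{\mu'}}$.
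\end{theorem}

\begin{proof}
Write $C=C_{\mu'}$, $|\cdot|=|\cdot|_{\mu',C}$, $\Gamma=6000d^2\mu$, and $h_t=D_t(\cdot,\Omega)\geq0$. Since $h_t-f_t$ is affine, $h_t$ and $f_t$ have the same remainders. Choose a basis of $\V$ that is orthonormal for $|\cdot|$. In this basis, let $\mathbf a_t\in\R^m$ be the gradient of $h_t$ at $C$, let $A_t$ be the matrix of $Q_{t,C}$, and let $q_t$ be its largest eigenvalue. The definition of the norm gives $\sum_tA_t\preceq\mu'I$. If $\tau_t=0$, then $h_t\equiv0$ by part 2 of Lemma \ref{lemma:remainder}, so $\mathbf a_t=0$ and $A_t=0$. We omit such tasks.

\emph{Values.} By part 3 of Lemma \ref{lemma:remainder} and part 3 of Lemma \ref{lemma:global},
\[
h_t(C)^2\leq Q_{t,\Omega}(C-\Omega)\,D_t(\Omega,C)\leq\tau_t\Gamma D_t(\Omega,C).
\]
Part 2 of Lemma \ref{lemma:global} then yields
\begin{align}\label{eqn:values}
\sum\nolimits_th_t(C)^2/\tau_t\leq6d\mu\Gamma.
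\end{align}

\emph{Hessians.} Let $|\Delta|=1/2$. By Lemma \ref{lemma:local}, the points $C\pm\Delta$ are $\mu'$-central and dominate $C/2$. Thus $\Omega\preceq12dR(C\pm\Delta)$, and
\[
h_t(C\pm\Delta)\leq12dR\,Q_{t,\Omega}(C\pm\Delta-\Omega)\leq12dR\,\tau_t\Gamma.
\]
Adding the remainders of $h_t$ at $C+\Delta$ and $C-\Delta$ about $C$ gives
\[
\tfrac43Q_{t,C}(\Delta)\leq h_t(C+\Delta)+h_t(C-\Delta)-2h_t(C)\leq24dR\,\tau_t\Gamma.
\]
Hence $q_t\leq72dR\,\tau_t\Gamma$. Since $\|A_t\|_F^2\leq q_t\tr A_t$ and $\sum_t\tr A_t\leq m\mu'$, the factor $R$ cancels:
\begin{align}\label{eqn:hessians}
\sum\nolimits_t\|A_t\|_F^2/\tau_t\leq72dR\,\Gamma\cdot m\mu'=72md\mu\Gamma.
\end{align}

\emph{Gradients.} For $|\Delta|=1/2$, Lemma \ref{lemma:local} gives
\[
0\leq h_t(C+\Delta)\leq h_t(C)+\langle\nabla h_t(C),\Delta\rangle+q_t/2.
\]
Therefore $\|\mathbf a_t\|\leq2h_t(C)+q_t$, and $\|\mathbf a_t\|^2\leq8h_t(C)^2+2\|A_t\|_F^2$.

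\emph{Sampling error.} Let $\mathbf a=\sum_t(\xi_t-1)\mathbf a_t$ and $A=\sum_t(\xi_t-1)A_t$. The variables $\xi_t-1$ are independent and centered, with variance $1/\pi_t-1\leq1/(M\tau_t)$. By (\ref{eqn:values}) and (\ref{eqn:hessians}),
\[
\E\big[\|\mathbf a\|^2+\|A\|_F^2\big]\leq\frac{48d\mu\Gamma+216md\mu\Gamma}{M}\leq\frac{264\cdot6000\,md^3R^2}{M}\,\mu'^2\leq10^{-6}\delta\mu'^2.
\]
By Markov's inequality, with probability at least $1-\delta$ both $\|\mathbf a\|$ and $\|A\|_F$ are at most $10^{-3}\mu'$.

Assume this event. Since $C$ minimizes $\Phi_{\mu'}$, the gradient of $\widetilde\Phi$ at $C$ is $\mathbf a$. With the added linear function, its norm is at most $2\cdot10^{-3}\mu'$. For $|\Delta|\leq1/2$, part 1 of Lemma \ref{lemma:local} shows that the remainder of $\widetilde\Phi$ at $C+\Delta$ about $C$ is at least
\[
\tfrac13\Big(\sum\nolimits_t\xi_tQ_{t,C}(\Delta)+\mu'\|\Delta\|_C^2\Big)\geq\tfrac13\big(\mu'-\|A\|_F\big)|\Delta|^2.
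\]
On the sphere $|\Delta|=1/50$, we obtain
\[
\widetilde\Phi(C+\Delta)-\widetilde\Phi(C)\geq\Big(\frac{0.999}{7500}-\frac{0.002}{50}\Big)\mu'>10^{-5}\mu'.
\]
By convexity, the same lower bound holds outside the sphere. Thus $|\Omega'-C|<1/50$, and part 2 of Lemma \ref{lemma:local} gives $\Phi_{\mu'}(\Omega')-\Phi_{\mu'}(C)\leq2\mu'/2500<\mu'/1000$.
\end{proof}

\subsection{The Proposed Algorithm and Screening Rule}\label{sub:STR}

Fix $0<\eps\leq1/4$ and an integer $1\leq p\leq\log_2(1/\eps)$. Larger $p$ need not be considered, because $\eps^{-2/p}$ is then bounded. Let $R$ be the least power of two with $R^p\geq20d/\eps$. Set $\delta=1/(200p)$ and $M=2\cdot10^{12}md^3R^2/\delta$, and let $\bar N$ be the least power of two with $\bar N\geq N$. One pass of STR from $(\mu,\Omega)$ has three steps.
\begin{enumerate}
\item[(i)] As the tasks arrive, accumulate $\nabla\Phi(\Omega)$ and the form $H^{(i)}=\mu\|\cdot\|_\Omega^2+\sum_{t\leq i}Q_{t,\Omega}$.
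\item[(ii)] Give task $t$ a fresh uniform label $U_t\in\{0,1/\bar N,\ldots,1-1/\bar N\}$. After reading task $i$, keep exactly the tasks $t\leq i$ with $U_t\leq2M\tr((H^{(i)})^{-1}Q_{t,\Omega})$. Give up if their number exceeds $12mM+6+\log_2(N/\delta)$.
\item[(iii)] After the pass, set $\tau_t=2\tr((H^{(T)})^{-1}Q_{t,\Omega})$ and $\pi_t=\Pr[U_t\leq M\tau_t]$ for each kept task. Minimize $\widetilde\Phi$ to within $10^{-5}\mu'$ on
\[
\mathcal B=\{\Omega':\Omega/(6dR)\preceq\Omega'\preceq42d\,\Omega\},
\]
and continue from the resulting pair $(\mu',\Omega')$.
\end{enumerate}
The thresholds in step (ii) decrease with $i$, so a dropped task is never needed again in that pass. This way of sampling by leverage scores in a stream follows \citet{Kelner2013}.

The scale $\Phi^*$ is unknown in the first pass. We therefore run steps (i) and (ii) in parallel from $(\mu,\mu I)$, for all powers of two $\mu$ in a range $2^{\pm O(L)}$ that contains $[\Phi^*,4\Phi^*]$. We also accumulate $F(\mu I)$. At the end of the pass, we retain only the smallest candidate $\mu_0$ with $F(\mu_0I)\leq\mu_0$. The output after $p$ passes is $(\mu_p,\Omega_p)$, where $\mu_p=\mu_0/R^p$.

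\begin{theorem}\label{thm:upper}
Consider model \textup{(\ref{prob:MTFL})} or \textup{(\ref{prob:trace})} with arbitrary data. With probability at least $0.99$, the matrix $\Omega_p$ is strongly $\mu_p$-central and $5d\mu_p\leq\eps\Phi^*$. In particular, $\Omega_p$ is $\eps$-optimal. Each sample holds
\[
O\big(p\,m^2d^3(d/\eps)^{2/p}+\log N\big)
\]
tasks, and STR can be implemented with $p$ passes and $\eps^{-2/p}\poly(d,L)$ bits of memory.
\end{theorem}

A central point also gives a screening rule, which does not need the dual vector in memory.

\begin{theorem}\label{thm:screen}
For model \textup{(\ref{prob:MTFL})}, suppose that $\diag(\eta)$ is $\mu$-central. Then
\begin{align}\tag{\bf R$^*$}\label{rule*}
14\sqrt d\,\rho_\ell\,\eta_\ell<\sqrt\mu\ \Rightarrow\ \text{feature $\ell$ is inactive}.
\end{align}
For $0<r\leq1$, run STR with $\eps=r^2/700$ and apply \textup{(\ref{rule*})} to its output.
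\begin{enumerate}
\item With probability at least $0.99$, the result is a screening of resolution $r$. It takes $p$ passes and $r^{-4/p}\poly(d,L)$ bits.
\item With one more pass and the same memory bound, the rule never discards an active feature, and it still has resolution $r$ with probability at least $0.99$.
\end{enumerate}
\end{theorem}

A grid of values of $\lambda$ can be treated in the same passes by running one copy of STR for each value. If DPC or another safe rule is applied first, then $d$ is the number of features that survive it.

When the data fit in memory, Theorem \ref{thm:step} bounds the running time. Let $\mathcal T=\sum_tN_td\min\{N_t,d\}$, which is the usual cost of fitting one ridge regression to each task. Let $\lambda_{\max}$ be the smallest parameter for which zero solves (\ref{prob:MTFL}), and suppose that $\kappa=\lambda_{\max}/\lambda>1$.

\begin{corollary}\label{cor:time}
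For model \textup{(\ref{prob:MTFL})}, a matrix $W$ with $P(W)\leq(1+\eps)P^*$ can be computed with probability at least $0.9$ in
\[
O\Big(\mathcal T\big(p\log(2p)\log(2Nd)+\log\log(4\kappa)\big)\Big)+\eps^{-2/p}\poly\big(d,\log(N/\eps)\big)
\]
arithmetic operations and square roots.
\end{corollary}

For $p=\lfloor\log_2(1/\eps)\rfloor$, the bound is $\mathcal T+\poly(d)$ up to logarithmic factors. If $\eps=T^{-a}$ for a constant $a$, and $T$ exceeds a sufficiently large power of $d$, then the constant $p=\lceil4a\rceil$ already makes the second term $O(\mathcal T)$.

\section{Lower Bounds}\label{sec:lower}

We show that no algorithm improves the exponents in Theorems \ref{thm:upper} and \ref{thm:screen}.

\subsection{A Hard Instance}

Let $v_0\in\{0,1\}^k$ and $\varphi_1,\ldots,\varphi_p:\{0,1\}^k\to\{0,1\}^k$. Define the pointers $v_j=\varphi_j(v_{j-1})$, and write $v[b]$ for bit $b$ of $v$. The following is a version of the pointer chasing bound of \citet{Nisan1993} and \citet{Guha2009}. Appendix \ref{app:pointer} includes a proof.

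\begin{lemma}\label{lemma:pointer}
Suppose that a $p$-pass algorithm reads $\varphi_p,\ldots,\varphi_1,v_0$ in this order and outputs $v_p[1]$ with probability at least $2/3$. Then it needs at least $2^k/(54kp^4)$ bits, even if memory is counted only at the ends of these $p+1$ blocks.
\end{lemma}

We encode this problem in model (\ref{prob:MTFL}) with $\lambda=1$. Choose powers of two $\beta$ and $\gamma$ with
\[
\frac1{16k}<\beta^2\leq\frac1{4k},\qquad32k2^{k/2}\leq\gamma<64k2^{k/2},
\]
and let $\sigma_j=2\gamma^{p-j}$. There are $2k(p+1)$ features $(j,b,\alpha)$, where $0\leq j\leq p$, $1\leq b\leq k$ and $\alpha\in\{0,1\}$. Let $\mathbf e_{j,b,\alpha}$ be the corresponding unit vectors. Every task has a single sample $(\x,y)$.
\begin{itemize}
\item For each $b$, there is a \emph{start task} with $\x=\mathbf e_{0,b,v_0[b]}$ and $y=\sigma_0$.
\item For each $j\geq1$, address $a\in\{0,1\}^k$ and $b$, there is a task $(j,a,b)$ with
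\[
\x=\mathbf e_{j,b,\varphi_j(a)[b]}+\beta\sum\nolimits_{b'=1}^k\mathbf e_{j-1,b',1-a[b']},\qquad y=\sigma_j.
\]
\end{itemize}
Let $\mathcal A=\{(j,b,v_j[b]):0\leq j\leq p,\ 1\leq b\leq k\}$. A task with the wrong address can reuse a feature of $\mathcal A$ from the previous layer at little cost. A task with the right address cannot, so it activates a feature in the next layer.

\begin{lemma}\label{lemma:instance}
For this instance, the following hold.
\begin{enumerate}
\item The features in $\mathcal A$ are active, and $g_\ell(\theta^*)\leq9/16$ for $\ell\notin\mathcal A$.
\item $\Phi^*\leq6k\gamma^p$.
\item If $\Phi(\diag(\eta))\leq\Phi^*+1/10$, then $\eta_{p,1,\alpha}>1/4$ exactly when $\alpha=v_p[1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $K_t=1+\sum_\ell x_{t\ell}^2\eta_\ell$ and $\theta_t=y_t/K_t$. Call the start tasks and the tasks $(j,v_{j-1},b)$ \emph{live}, and call the others \emph{dormant}. Each $\ell\in\mathcal A$ has exactly one live task with coefficient $1$ on $\ell$, and this task uses no other feature of $\mathcal A$. Each dormant task $(j,a,b)$ has coefficient $\beta$ on a feature of $\mathcal A$ in layer $j-1$, because $a$ and $v_{j-1}$ differ in some bit.

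1. Let $\eta^*$ minimize $\Phi$ among nonnegative vectors supported on $\mathcal A$, and let $\theta=\theta(\diag(\eta^*))$. By (\ref{eqn:gradient}), $g_\ell(\theta)\leq1$ on $\mathcal A$, with equality if $\eta^*_\ell>0$. For $\ell\in\mathcal A$ in layer $j$, its live task therefore satisfies
\[
\theta_t=\sigma_j/(1+\eta^*_\ell)\leq1.
\]
Thus $1+\eta^*_\ell\geq\sigma_j\geq2$. A dormant task $(j,a,b)$ then has $K_t\geq\beta^2\sigma_{j-1}$, so
\[
\theta_t^2\leq(\beta^2\gamma)^{-2}\leq2^{-k}/4.
\]
A feature $\ell\notin\mathcal A$ has coefficient $1$ in at most $2^k$ tasks, all dormant. It has coefficient $\beta$ in at most $k$ live tasks and $k2^k$ dormant tasks. Hence
\[
g_\ell(\theta)\leq\tfrac14+\beta^2\big(k+\tfrac k4\big)\leq\tfrac9{16}.
\]
By (\ref{eqn:gradient}), $\eta^*$ minimizes $\Phi$ over all nonnegative vectors. By (\ref{eqn:variational}), $W(\diag(\eta^*))$ solves (\ref{prob:MTFL}), so $\theta=\theta^*$. Its row $\ell\in\mathcal A$ has norm $\eta^*_\ell\sqrt{g_\ell(\theta)}=\eta^*_\ell\geq1$.

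2. Take $\eta_\ell=\sigma_j$ on layer $j$ of $\mathcal A$, and zero elsewhere. Layer $j$ adds $k\sigma_j$ to the trace, and its live tasks add at most $k\sigma_j$ to $F$. The dormant tasks with index $j$ add at most $k2^k\sigma_j^2/(\beta^2\sigma_{j-1})\leq\sigma_{j-1}/16$. Since $\gamma\geq32$, the total is at most $(2k+\frac1{16})\sum_j\sigma_j\leq3k\sigma_0$.

3. Lemma \ref{lemma:remainder}, (\ref{eqn:gradient}) and complementary slackness give
\[
\Phi(\diag(\eta))-\Phi^*=\sum\nolimits_t\frac{(y_t-K_t\theta_t^*)^2}{K_t}+\sum\nolimits_\ell\big(1-g_\ell(\theta^*)\big)\eta_\ell,
\]
where $K_t$ is evaluated at $\eta$. Hence $\sum_{\ell\notin\mathcal A}\eta_\ell\leq\frac{16}{70}<\frac14$. Suppose that $\eta_\ell\leq1/4$ for $\ell=(p,1,v_p[1])$. Its live task then has $y_t=2$, $0<\theta_t^*\leq1$ and $K_t\leq3/2$. This task adds at least $1/6$ to the first sum, which is a contradiction.
\end{proof}

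\subsection{Optimality of STR}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\eps\leq1/4$, $1\leq p\leq\log_2(1/\eps)$ and $d\geq8\log_2(1/\eps)$. Suppose that a $p$-pass algorithm outputs, with probability at least $2/3$, one of the following:
\begin{enumerate}
\item an $\eps$-optimal matrix for model \textup{(\ref{prob:MTFL})};
\item a screening of resolution $r=\sqrt\eps$ for model \textup{(\ref{prob:MTFL})};
\item an $\eps$-optimal matrix for model \textup{(\ref{prob:trace})}.
\end{enumerate}
Then it needs at least $c\,\eps^{-2/p}/\log^9(1/\eps)$ bits. This holds even for instances with one sample per task and $L=O(\log(d/\eps))$.
\end{theorem}
\begin{proof}
Let $k$ be the largest positive integer with $60k(64k2^{k/2})^p\leq1/\eps$. If there is none, then $\eps^{-2/p}$ is bounded and the claim is trivial. Otherwise $kp\leq2\log_2(1/\eps)$, so the instance has $d_0=2k(p+1)\leq d$ features. We pad it with zero features. Maximality of $k$ gives
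\[
\eps^{-2/p}\leq(60\cdot64)^2(k+1)^42^{k+1}.
\]
List the tasks in the order $j=p,\ldots,1$, followed by the start tasks. Each block of tasks depends only on the corresponding block of Lemma \ref{lemma:pointer}. Since $k$ and $p$ are $O(\log(1/\eps))$, it suffices to recover $v_p[1]$ from the output. Part 2 of Lemma \ref{lemma:instance} gives $\eps\Phi^*\leq1/10$.

In case 1, part 3 of Lemma \ref{lemma:instance} recovers the bit.

In case 2, we have $\rho_\ell\leq1$ and $r\sqrt{\Phi^*}\leq10^{-1/2}<7/16$. Every $\ell\notin\mathcal A$ satisfies (\ref{eqn:resolution}) and is discarded, and no feature in $\mathcal A$ is discarded. The output therefore determines $\mathcal A$.

In case 3, let $n$ be the least power of four with $n\geq d_0$. Let $E_i$ be the diagonal matrix formed from the first $d_0$ entries of row $i$ of a Hadamard matrix of order $n$, padded with zeros. Replace each task $(\x,y)$ by the $n$ tasks $(E_i\x,y/\sqrt n)$. The columns of a Hadamard matrix are orthogonal, so Jensen's inequality gives
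\[
\sum_{i=1}^n\frac{y^2/n}{1+\x^\top E_i\Omega E_i\x}\geq\frac{y^2}{1+\sum_\ell x_\ell^2\Omega_{\ell\ell}},
\]
with equality for diagonal $\Omega$. Thus the new instance of (\ref{prob:trace}) has the same $\Phi^*$. The diagonal of an $\eps$-optimal matrix for it is $\eps$-optimal for the original instance, which reduces case 3 to case 1.
\end{proof}

The instance has $B=O(kp)$ and $\log N=O(kp)$. Lemma \ref{lemma:pointer} and part 1 of Lemma \ref{lemma:instance} therefore also give the following separation from Remark \ref{remark:single}.

\begin{corollary}\label{cor:exact}
Let $k=\lfloor d/(2p+2)\rfloor\geq1$. Deciding in $p$ passes, with probability at least $2/3$, whether a given feature of \textup{(\ref{prob:MTFL})} is inactive needs at least $2^k/(54kp^4)$ bits, even when $B+\log N=O(d)$. With polynomial memory, the number of passes must be at least a constant times $d/\log d$.
\end{corollary}

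\section{Conclusion}\label{sec:conclusion}

We have determined how passes and memory trade against accuracy in MTFL with multiple data matrices. With $p$ passes, the memory is $\eps^{-2/p}$ for solving either model and $r^{-4/p}$ for screening, up to factors polynomial in $d$ and $L$. These exponents do not depend on the conditioning of the data. The results are theoretical. For the $\ell_{2,1}$ model our sample size carries a factor $d^5$ and a very large constant, so it saves memory only when the tasks far outnumber the surviving features. Two questions remain open: the best power of $d$, and whether the extra pass used to make screening safe with certainty can be removed.

\appendix

\section{Proof of Lemma \ref{lemma:start}}

\begin{proof}
The function $\tr\Omega-\mu\log\det\Omega$ is minimized at $\mu I$, and $F\geq0$. Hence $\Phi_\mu(\mu I)-\Phi_\mu(C_\mu)\leq F(\mu I)$. Together with $\Phi^*\leq F(\mu I)+d\mu$, this proves the first claim.

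Let $\Omega^*$ minimize $\Phi$. If $\mu>\Phi^*$, then $\tr\Omega^*<\mu$, so $\Omega^*\preceq\mu I$. Since $F$ is nonincreasing in the semidefinite order, $F(\mu I)\leq F(\Omega^*)\leq\Phi^*$.

Finally, let $\chi=1+\max_t\|X_t\|_F^2$. If $\tr\Omega\leq1/\chi$, then $K_t(\Omega)\preceq2I$ and $F(\Omega)\geq\|\y\|^2/2$. Thus $\min\{\|\y\|^2/2,1/\chi\}\leq\Phi^*\leq\Phi(0)=\|\y\|^2$. Both bounds lie in a range $2^{\pm O(L)}$.
\end{proof}

\section{Proof of Lemma \ref{lemma:local}}

\begin{proof}
Since $\|\Delta\|_\Omega\leq|\Delta|\leq1/2$, the eigenvalues $x_i$ of $\Omega^{-1/2}\Delta\Omega^{-1/2}$ lie in $[-1/2,1/2]$. This gives the matrix inequalities, and part 2 of Lemma \ref{lemma:remainder} gives the bounds for $f_t$. The remainder of $-\log\det$ is $\sum_i(x_i-\log(1+x_i))$, and $x^2/3\leq x-\log(1+x)\leq x^2$ on this interval. This proves part 1. Summing proves part 2.

If $\Omega$ is strongly central, take a step of length $1/40$ in the direction of steepest descent. Part 2 gives $-1/1000\leq-\nu/40+2/1600$, so $\nu\leq0.09$. If $\nu<1/6$, then on the sphere $|\Delta|=1/2$,
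\[
\Phi_\mu(\Omega+\Delta)-\Phi_\mu(\Omega)\geq\mu(1/12-\nu/2)>0.
\]
By convexity, $C_\mu$ lies inside this sphere, and $\Phi_\mu(\Omega)-\Phi_\mu(C_\mu)\leq\nu\mu/2\leq\mu$.
\end{proof}

\section{Proof of Lemma \ref{lemma:global}}

\begin{proof}
Optimality of $C_\mu$ gives $\langle\nabla\Phi(C_\mu),\Delta\rangle=\mu\tr(C_\mu^{-1}\Delta)$. Hence every $Z\succeq0$ in $\V$ satisfies
\begin{align}\label{eqn:identity}
\Phi(Z)-\Phi(C_\mu)+d\mu=D(Z,C_\mu)+\mu\tr(C_\mu^{-1}Z).
\end{align}
The right side is nonnegative, so $\Phi^*\leq\Phi(C_\mu)\leq\Phi^*+d\mu$. Therefore
\begin{align}\label{eqn:sandwich}
\Phi(Z)-\Phi^*\leq D(Z,C_\mu)+\mu\tr(C_\mu^{-1}Z)\leq\Phi(Z)-\Phi^*+d\mu.
\end{align}

1. Let $x_i$ be the eigenvalues of $C_\mu^{-1}\Omega$. By (\ref{eqn:identity}) and centrality,
\[
D(\Omega,C_\mu)+\mu\sum\nolimits_i(x_i-1-\log x_i)\leq\mu.
\]
All terms are nonnegative. Thus $D(\Omega,C_\mu)\leq\mu$ and $x_i\in[1/7,4]$. The first inequality in (\ref{eqn:sandwich}) gives $\Phi(\Omega)-\Phi^*\leq\mu+4d\mu\leq5d\mu$.

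2. Apply the second inequality in (\ref{eqn:sandwich}) with parameter $\mu'$ and $Z=\Omega$:
\[
D(\Omega,C_{\mu'})+\mu'\tr(C_{\mu'}^{-1}\Omega)\leq5d\mu+d\mu'\leq6d\mu.
\]
Both claims follow, since the trace bounds the largest eigenvalue.

3. By part 1, $\Phi(\Omega')-\Phi^*\leq5d\mu'$. Applying (\ref{eqn:sandwich}) with $Z=\Omega'$ gives $D(\Omega',C_\mu)\leq6d\mu$ and $\tr(C_\mu^{-1}\Omega')\leq6d$. Since $\Omega^{-1}\preceq7C_\mu^{-1}$, we get $\tr(\Omega^{-1}\Omega')\leq42d$. Hence $\Omega'\preceq42d\,\Omega$ and $\|\Omega'-\Omega\|_\Omega\leq42d+\sqrt d\leq43d$.

Let $K'$ be block diagonal with blocks $K_t(\Omega')\preceq42d\,K_t(\Omega)$. Part 1 of Lemma \ref{lemma:remainder} and the triangle inequality give
\begin{align*}
\sqrt{D(\Omega',\Omega)}&\leq\|\theta(\Omega')-\theta(C_\mu)\|_{K'}+\|\theta(C_\mu)-\theta(\Omega)\|_{K'}\\
&\leq\sqrt{D(\Omega',C_\mu)}+\sqrt{42d\,D(\Omega,C_\mu)}\leq9\sqrt{d\mu}.
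\end{align*}
By part 2 of Lemma \ref{lemma:remainder}, $H_{\mu,\Omega}(\Omega'-\Omega)\leq42d\cdot81d\mu+43^2d^2\mu\leq6000d^2\mu$.

4. Let $\Omega^*$ minimize $\Phi$. By (\ref{eqn:variational}), $\theta(\Omega^*)=\theta^*$. Since $K_t(\Omega^*)\succeq I$, Lemma \ref{lemma:remainder} and (\ref{eqn:sandwich}) give $\|\theta^*-\theta(C_\mu)\|^2\leq D(\Omega^*,C_\mu)\leq d\mu$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Correctness.} By Lemma \ref{lemma:start}, $\mu_0I$ is $\mu_0$-central and $\Phi^*/(d+1)\leq\mu_0\leq4\Phi^*$. The choice of $\mu_0$ does not depend on the random labels, so the other candidates can be ignored.

Condition on the past, and suppose that a pass starts from a central point. The number of tasks kept after task $i$ is a sum of independent Bernoulli variables. Its mean is at most $2mM+1$, because $\sum_{t\leq i}\tr((H^{(i)})^{-1}Q_{t,\Omega})\leq m$. By the Chernoff bound, it exceeds any $x\geq6(2mM+1)$ with probability at most $2^{-x}$. A union bound over $i$ shows that the pass gives up with probability at most $\delta$.

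The numbers $\tau_t$ and $\pi_t$ in step (iii), defined for all tasks by the same formulas, satisfy the assumptions of Theorem \ref{thm:step}. Also $C_{\mu'}\in\mathcal B$ by Lemma \ref{lemma:global}. The new point is therefore strongly $\mu'$-central with probability at least $1-2\delta$. All passes succeed with probability at least $1-2p\delta=0.99$. We have $5d\mu_p\leq20d\Phi^*/R^p\leq\eps\Phi^*$, so $\Omega_p$ is then $\eps$-optimal by Lemma \ref{lemma:global}. The bound on the sample size follows from $R\leq2(20d/\eps)^{1/p}$.

\emph{Step (iii).} In the coordinates $Z=\Omega^{-1/2}\Omega'\Omega^{-1/2}$, the set $\mathcal B$ contains a ball of radius $1/2$ and lies in a ball of radius $42d^{3/2}$. From $\pm\Delta\preceq\|\Delta\|_\Omega\,\Omega$ we obtain
\[
|\langle\nabla\Phi(\Omega),\Delta\rangle|\leq\Phi(\Omega)\|\Delta\|_\Omega,\qquad Q_{t,\Omega}(\Delta)\leq f_t(\Omega)\|\Delta\|_\Omega^2.
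\]
Also $\xi_t\leq\bar N$. By Lemma \ref{lemma:remainder}, $\widetilde\Phi$ varies on $\mathcal B$ by at most $\poly(d,R,N)(\Phi(\Omega)+\mu)$. On a successful run, $\Phi(\Omega)\leq7d\mu_0$ and $\mu_0/\mu'\leq R^p\leq20d/\eps^2$. The ratio of this variation to the tolerance is thus $\poly(Nd/\eps)$. The ellipsoid method \citep{GLS1988} completes step (iii) with $\poly(d,\log(N/\eps))$ evaluations of $\widetilde\Phi$ and its gradient. We give up if this budget is exceeded.

\emph{Finite precision.} We store tasks as in Remark \ref{remark:single}, and we round to integer multiples of a sufficiently small $\zeta=2^{-\poly(L)}$. Each iterate lies in $\mathcal B$, enlarged by a factor of two to allow for rounding. Since $p\leq L$, the eigenvalues of all iterates lie in a range $2^{\pm O(L^2)}$. For one task, $f_t$, $\nabla f_t$ and $Q_{t,\Omega}$ can be computed exactly with $\poly(d,L)$ bits. We round them before summing over tasks, as follows.
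\begin{itemize}
\item Round each $f_t(\mu I)$ upward, with total error at most $\mu/2$. An accepted candidate still satisfies $F(\mu I)\leq\mu$, and every $\mu>2\Phi^*$ is accepted. Hence $\mu_0\leq4\Phi^*$ still holds.
\item Round each gradient. This adds a linear function to $\widetilde\Phi$. Since $|\Delta|_{\mu',C_{\mu'}}\leq1$ implies $\|\Delta\|_F\leq42d\|\Omega\|_F$, the addition is within the tolerance of Theorem \ref{thm:step} for small $\zeta$.
\item Round the matrix of $Q_{t,\Omega}$ in the standard basis of $\V$, and add $m\zeta I$. Call the result $\widehat Q_t\succeq Q_{t,\Omega}$, and use it in steps (i) and (ii) and in the definition of $\tau_t$. For small $\zeta$, the accumulated form satisfies $H_{\mu,\Omega}\preceq\widehat H\preceq2H_{\mu,\Omega}$. Then $Q_{t,\Omega}\preceq\tr(\widehat H^{-1}\widehat Q_t)\widehat H\preceq\tau_tH_{\mu,\Omega}$, as required. The bound on the sample size is unchanged.
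\end{itemize}
In step (iii) we use the finite precision ellipsoid method with half the tolerance, and evaluate $\widetilde\Phi$ by summing rounded terms. We then round its output to multiples of $\zeta$. The function $\widetilde\Phi$ is $2^{\poly(L)}$-Lipschitz on the enlarged set, so the full tolerance is met.

The memory is $\poly(d,L)$ bits for each stored task, plus $\poly(d,L)$ bits. The first pass multiplies this by $O(L)$. The total is $\eps^{-2/p}\poly(d,L)$.
\end{proof}

\section{Proof of Theorem \ref{thm:screen}}

\begin{proof}
Let $C_\mu=\diag(c_1,\ldots,c_d)$ and $\bar\theta=\theta(C_\mu)$. By (\ref{eqn:gradient}), $1-g_\ell(\bar\theta)=\mu/c_\ell>0$. Thus both $\bar\theta$ and $\theta^*$ lie in $\mathcal F$, and part 4 of Lemma \ref{lemma:global} gives
\[
|g_\ell(\bar\theta)-g_\ell(\theta^*)|\leq2\rho_\ell\|\bar\theta-\theta^*\|\leq2\rho_\ell\sqrt{d\mu}.
\]
Since $\eta_\ell/4\leq c_\ell\leq7\eta_\ell$, it follows that
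\[
\frac{\mu}{7\eta_\ell}-2\rho_\ell\sqrt{d\mu}\leq1-g_\ell(\theta^*)\leq\frac{4\mu}{\eta_\ell}+2\rho_\ell\sqrt{d\mu}.
\]
If the test in (\ref{rule*}) holds, the left side is positive, and $\ell$ is inactive by (\ref{rule}). If it fails, the right side is at most $58\rho_\ell\sqrt{d\mu}$. For the output of STR, we have $58\sqrt{d\mu_p}\leq58\sqrt{\eps\Phi^*/5}\leq r\sqrt{\Phi^*}$. Hence every feature that satisfies (\ref{eqn:resolution}) is discarded. We compute $\rho_\ell^2$ in the first pass and evaluate the square of the test exactly. Part 1 now follows from Theorem \ref{thm:upper}.

For part 2, use the extra pass to compute the number $\nu$ of Lemma \ref{lemma:local} at $(\mu_p,\Omega_p)$. The rounding of Appendix \ref{app:upper} gives a value $\widehat\nu$ with
\[
(\nu-10^{-3})/\sqrt2\leq\widehat\nu\leq\nu+10^{-3}.
\]
Apply (\ref{rule*}) if $\widehat\nu\leq1/10$. Otherwise, or if STR has given up, discard nothing. Whenever the rule is applied, $\nu<1/6$, so $\Omega_p$ is central and the rule is safe. If $\Omega_p$ is strongly central, then $\widehat\nu\leq0.091$ and the rule is applied.
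\end{proof}

\section{Proof of Corollary \ref{cor:time}}

\begin{proof}
A QR factorization of $(X_t,\y_t)$ reduces every task with $N_t>d+1$ to $d+1$ samples, at total cost $O(\mathcal T)$. For any diagonal $\Omega$, we can then compute all Cholesky factorizations $K_t=J_tJ_t^\top$ and all vectors $\z_t=X_t^\top\theta_t$ in $O(\mathcal T)$ operations. These give $F(\Omega)$, $\nabla\Phi(\Omega)$ and $W(\Omega)$.

With $\lambda=1$, we have $\kappa=\max_\ell\sqrt{g_\ell(\y)}$ \citep[Theorem 1]{WangYe2015}. Weak duality at $\y/\kappa\in\mathcal F$ gives $\|\y\|^2/\kappa\leq\Phi^*\leq\|\y\|^2$. The test $F(\mu I)\leq\mu$ is monotone in $\mu$. Bisection over the exponent of $\mu/\|\y\|^2$ therefore finds an accepted $\mu_0\leq4\Phi^*$ with $O(\log\log(4\kappa))$ evaluations.

For a pass, stack the matrices $J_t^{-1}X_t\diag(\z_t)$ and $\sqrt\mu\,\Omega^{-1}$. This costs $O(\mathcal T+d^2)$. The result has at most $N+d$ rows and rank $d$, and its Gram matrix is $H_{\mu,\Omega}$. The leverage scores of the rows of task $t$ sum to $\tr(H_{\mu,\Omega}^{-1}Q_{t,\Omega})$.

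For an $n\times d$ matrix of rank $d$, the algorithm of \citet{Drineas2012} estimates all leverage scores within a factor $1\pm1/2$, with probability at least $0.8$, in $O(nd\log n)+\poly(d,\log n)$ operations. Medians of $O(\log(2p))$ runs reduce the failure probability to $\delta$. Let $\tau_t$ be twice the sum of the estimates for task $t$, and set $\pi_t=\min\{1,M\tau_t+1/\bar N\}$. Then Theorem \ref{thm:step} applies, and $\sum_t\tau_t\leq3d$. By the Chernoff bound, the sample has size $O(dM)$ except with probability $\delta$.

By Appendix \ref{app:upper}, step (iii) costs $\eps^{-2/p}\poly(d,\log(N/\eps))$ operations. The total failure probability is at most $3p\delta<0.1$. We output $W(\Omega_p)$ and apply (\ref{eqn:variational}).
\end{proof}

\section{Proof of Lemma \ref{lemma:pointer}}\label{app:pointer}

\begin{proof}
Choose $v_0$ and all table entries independently and uniformly. By averaging, we may fix the random bits of the algorithm. Let it use $S\geq1$ bits. Player $0$ holds $v_0$, and player $j\geq1$ holds $\varphi_j$. In each pass, the players speak in the order $p,\ldots,0$, and each announces the memory state at the end of that player's block.

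Let $Z_j$ consist of all messages of the first $j$ passes and the pointers $v_0,\ldots,v_{j-1}$. Thus $Z_0$ is empty. Let $Y_j$ consist of $Z_{j-1}$ and the messages of players $p,\ldots,j$ in pass $j$. Fixing $Z_j$ or $Y_j$ imposes a separate condition on each player's input, so the inputs remain independent. Going from $Z_{j-1}$ to $Y_j$ adds conditions only on players $j,\ldots,p$. Going from $Y_j$ to $Z_j$ adds conditions only on players $0,\ldots,j-1$. Given $Z_{j-1}$, the pointer $v_{j-1}$ depends only on the input of player $j-1$. Therefore
\begin{align}\label{eqn:laws}
\mathrm{law}(v_{j-1}\mid Y_j)=\mathrm{law}(v_{j-1}\mid Z_{j-1}),\qquad\mathrm{law}(\varphi_j\mid Z_j)=\mathrm{law}(\varphi_j\mid Y_j).
\end{align}

Let $\delta_j$ be the expected total variation distance between $\mathrm{law}(v_j\mid Z_j)$ and the uniform law, so that $\delta_0=0$. Let $u(a,Y_j)\in[0,1]$ be the distance between $\mathrm{law}(\varphi_j(a)\mid Y_j)$ and the uniform law. By (\ref{eqn:laws}),
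\[
\delta_j=\E\,u(v_{j-1},Y_j)\leq\delta_{j-1}+2^{-k}\sum\nolimits_a\E\,u(a,Y_j).
\]
The entries $\varphi_j(a)$ are independent. Hence their mutual informations with $Y_j$ sum to at most the entropy of $Y_j$, which is at most $p(p+1)S+pk\leq3kp^2S$. The inequalities of Pinsker and Jensen give
\[
\delta_j\leq\delta_{j-1}+\sqrt{3kp^2S/2^{k+1}}.
\]
The output is a function of $Z_p$, so it is correct with probability at most $1/2+\delta_p$. Thus $1/6\leq p\sqrt{3kp^2S/2^{k+1}}$, which is the claim.
\end{proof}

\end{document}
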